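\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Ha}{\mathrm{H}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bt}{{\bm t}}

\begin{document}

\title{Sharp Moment Inequalities and Matching Lower Bounds for\\
Distributed Inner Product Estimation with Local Randomized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties can estimate the overlap of their $n$-qubit states by measuring
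each qubit in a shared random basis. We determine the worst-case variance of
this protocol for the single-qubit Clifford ensemble. We prove that its fourth
moment is at most $(3/2)^n$ for arbitrary inputs, with equality only for
identical product stabilizer states. This settles a question of Huang, Wang,
and Xu. We also prove that the worst-case third moment is $\Theta((13/8)^n)$.
Mean squared error $\ve^2$ therefore costs $(2+o(1))\sqrt{4.5^n}/\ve^2$ copies
per party, and no unbiased estimator that averages a statistic of each Pauli
setting does better by more than a constant factor. Allowing arbitrary
post-processing, we show that $\Theta((3/2)^n)$ nonadaptive Pauli settings are
necessary and sufficient at fixed accuracy, and that the Clifford protocol
needs $\Omega(\sqrt{3^n})$ copies. For the Haar ensemble we place the cost of
the standard estimator between $\Omega(\sqrt{3.612^n})$ and
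$\cO(\sqrt{3.625^n})$.
\end{abstract}

\maketitle

\section{Introduction}

In distributed inner product estimation (DIPE), Alice holds copies of an
unknown $n$-qubit state $\rho$, Bob holds copies of an unknown state $\sigma$,
and they want to learn $\tr[\rho\sigma]$ without exchanging qubits. At fixed
accuracy, $\Theta(\sqrt{2^n})$ copies are necessary and sufficient when each
party may entangle all $n$ qubits~\cite{ALL}. Experiments on cross-platform
verification instead use \emph{local randomized measurements} (LRM), in which
every qubit is measured in its own random basis~\cite{Elben,Zhu}. The same
statistic is used to measure purities and R\'enyi entropies~\cite{Brydges}.

The worst-case cost of this protocol has remained unknown, because its
variance contains third and fourth moments that must be maximized over all
entangled inputs. Wu \emph{et al.}~\cite{Wu} bounded the cost by
$\cO(\sqrt{6^n})$. Zheng \emph{et al.}~\cite{Zheng} obtained
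$\cO(\sqrt{2.5^n})$ on average and $\cO(\sqrt{4.5^n})$ for product stabilizer
inputs under Clifford sampling, and left the worst case open. The closest work
is that of Huang, Wang, and Xu~\cite{HWX}. They proved $\cO(\sqrt{5.25^n})$ for
the Clifford ensemble and, with a numerically found certificate,
$\cO(\sqrt{3.804^n})$ for the Haar ensemble. They showed that the Clifford
fourth moment is at most $(3/2)^n$ on stabilizer inputs and at most $(7/4)^n$
in general. They asked whether the stabilizer value is the true maximum, and
they asked for matching lower bounds. The third moment is also the quantity
that controls local classical shadows~\cite{HKP}. Acharya
\emph{et al.}~\cite{Acharya} bounded it by $o(2^{0.9675n})\tr[\rho^2]$, and
Ref.~\cite{HWX} bounded it by $(7/4)^n$.

We answer the first question affirmatively and find the exact growth rate of
the third moment. Together these results give the worst-case variance of the
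Clifford protocol, including its leading constant. We then prove lower bounds
that match in two respects: in the number of copies, for all unbiased
estimators that treat the settings separately, and in the number of Pauli
settings, for all estimators. For the number of copies under unrestricted
post-processing we prove a lower bound that does not match.
Tab.~\ref{tab:summary} lists the results.

The maxima in question need not be multiplicative over qubits. Indeed, under
Haar sampling a Bell pair has a larger fourth moment than two unentangled
qubits~\cite{HWX}. Ref.~\cite{HWX} deals with this by dominating the one-qubit
moment operator by a chain of fixed operators. We instead remove one qubit at a
time and retain only a few facts about the others. What remains is an
inequality between vectors in a Hilbert space, in which the one-qubit marginals
of the inputs appear as parameters. Keeping this dependence on the marginals is
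what makes the bounds sharp. No computer calculation is needed.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Worst-case quantity & Previously & This work & \\ \midrule
Clifford fourth moment & $\le(7/4)^n$~\cite{HWX} & $=(3/2)^n$ & Thm.~\ref{thm:fourth}\\
Haar fourth moment & $\le1.268^n$~\cite{HWX} & $\le(29/24)^n$ & Thm.~\ref{thm:fourth}\\
Third moment & $\le(7/4)^n$~\cite{HWX} & $\Theta((13/8)^n)$ & Thm.~\ref{thm:third}\\
Copies, Clifford, unbiased per setting & $\cO(\sqrt{5.25^n})$~\cite{HWX} & $\Theta(\sqrt{4.5^n})$ & Thms.~\ref{thm:clifford}, \ref{thm:unbiased}\\
Copies, Haar, standard estimator & $\cO(\sqrt{3.804^n})$~\cite{HWX} & $\Omega(\sqrt{3.612^n})$, $\cO(\sqrt{3.625^n})$ & Cor.~\ref{cor:haar}\\
Pauli settings, any estimator & $\cO((7/4)^n)$~\cite{HWX} & $\Theta((3/2)^n)$ & Thm.~\ref{thm:any}\\
Copies, Clifford, any estimator & $\Omega(\sqrt{2^n})$~\cite{ALL} & $\Omega(\sqrt{3^n})$ & Thm.~\ref{thm:any}\\
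\bottomrule
\end{tabular}
\caption{\textbf{Worst-case bounds for DIPE with LRM at fixed accuracy.}
Copy counts are per party. They refer to the protocol of
Sec.~\ref{sec:framework}, which takes the same number of shots in every
setting. The fourth and fifth rows measure accuracy by mean squared error.}
\label{tab:summary}
\end{table}

\textbf{Organization.} Sec.~\ref{sec:framework} describes the protocol and its
variance. Sec.~\ref{sec:main} states the moment inequalities, their
consequences for the two ensembles, and the lower bounds.
Sec.~\ref{sec:shadow} applies the inequalities to classical shadows. The proofs
are in the appendices.

\textbf{Notation and conventions.} For $v\in\mathbb R^3$ we put
$P_v=v_xX+v_yY+v_zZ$, where $X,Y,Z$ are the Pauli matrices, and we abbreviate
$P_j=P_{e_j}$. The qubit state with Bloch vector $a$ is $(I+P_a)/2$. The swap
operator is $\bF$, and $D=X\ox X+Y\ox Y+Z\ox Z$. The trace norm and the
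Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. Measurement outcomes
take the values $\pm1$. Variance is denoted by $\Var$, and $o(1)$ refers to
$n\to\infty$.

\section{DIPE with Local Randomized Measurements}\label{sec:framework}

We use the framework of Refs.~\cite{Elben,Zheng,HWX}. A \emph{setting} is a
list $\bv=(v_1,\dots,v_n)$ of unit vectors, and it prescribes that $P_{v_\ell}$
be measured on qubit $\ell$. The $v_\ell$ are drawn independently. They are
uniform on $\{e_1,e_2,e_3\}$ for the Clifford ensemble ($\Cl$), in which case we
speak of a \emph{Pauli setting}, and uniform on the sphere for the Haar
ensemble ($\Ha$). In both cases $\bE[v_\ell v_\ell^T]=I/3$.

The parties share $N_U$ independent settings. In each of them Alice records
outcomes $\bs_1,\dots,\bs_{N_M}$ and Bob records $\bt_1,\dots,\bt_{N_M}$, so each
party consumes $N=N_UN_M$ copies. The \emph{standard estimator} averages, over
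the settings, the statistic
\begin{equation}
X_M=\frac1{N_M^2}\sum_{i,j=1}^{N_M}f(\bs_i,\bt_j),\qquad
f(\bs,\bt)=\prod_{\ell=1}^n\frac{1+3s_\ell t_\ell}{2}.
\end{equation}
It is unbiased for $\tr[\rho\sigma]$.

Two quantities govern its variance. For $J\subseteq[n]$ let $P_{\bv,J}$ act as
$P_{v_\ell}$ on each qubit $\ell\in J$ and trivially on the rest. For arbitrary
$2^n\times2^n$ matrices $W,W'$ define the positive semidefinite form
\begin{equation}\label{eq:mu}
\mu_\bv(W,W')=2^{-n}\sum_{J\subseteq[n]}3^{|J|}\tr[WP_{\bv,J}]\,
\overline{\tr[W'P_{\bv,J}]},\qquad \mu_\bv(W)=\mu_\bv(W,W).
\end{equation}
Then $\bE[X_M\mid\bv]=\mu_\bv(\rho,\sigma)$. Next, let
$\hat\sigma=\bigotimes_\ell(I+3t_\ell P_{v_\ell})/2$ be the shadow snapshot
formed from one outcome $\bt$ of $\sigma$ in a random setting. The \emph{fourth
moment} and the \emph{third moment} are
\begin{equation}
B_{n,\mathrm E}(\rho,\sigma)=\bE\,\mu_\bv(\rho,\sigma)^2,\qquad
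T_n(W,\sigma)=\bE\,\bigl|\tr[W\hat\sigma]\bigr|^2,
\end{equation}
where $\mathrm E\in\{\Cl,\Ha\}$. The third moment is the same for both
ensembles. In this notation the variance formula of
Ref.~\cite[Eqs.~(9), (10), and (18)]{HWX} reads
\begin{equation}\label{eq:variance}
\Var[X_M]=-\tr[\rho\sigma]^2+\frac{A_n(\rho,\sigma)}{N_M^2}
+\frac{N_M-1}{N_M^2}\bigl[T_n(\rho,\sigma)+T_n(\sigma,\rho)\bigr]
+\Bigl(\frac{N_M-1}{N_M}\Bigr)^2B_{n,\mathrm E}(\rho,\sigma).
\end{equation}
Here $A_n(\rho,\sigma)=\tr[(2I+\bF)^{\ox n}(\rho\ox\sigma)]\le3^n$, with
equality for identical pure product states.

Write $V_{\mathrm E}(N_M)=\max_{\rho,\sigma}\Var[X_M]$. The standard estimator
has mean squared error at most $\ve^2$ on every input pair if and only if
$N_U\ge V_{\mathrm E}(N_M)/\ve^2$. For $0<\ve\le1$ its \emph{worst-case cost} is
therefore
\begin{equation}
N_{\star,\mathrm E}=\min_{N_M}\,N_M\bigl\lceil V_{\mathrm E}(N_M)/\ve^2\bigr\rceil .
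\end{equation}
A median of means turns this into additive error $\cO(\ve)$ with failure
probability $\delta$, at an overhead of $\cO(\log(2/\delta))$.

\section{Main Results for DIPE with Local Randomized Measurements}\label{sec:main}

\subsection{Sharp moment inequalities}

The two theorems below are proved in Appx.~\ref{app:fourth} and
Appx.~\ref{app:third}. They hold for arbitrary matrices, and the inductions
use this generality.

\begin{theorem}\label{thm:fourth}
Let $n\ge1$, $b_{n,\Cl}=(3/2)^n$, and $b_{n,\Ha}=(6/5)(29/24)^{n-1}$. For either
ensemble and every $2^n\times2^n$ matrix $W$,
\begin{equation}\label{eq:fourth}
\bE\,\mu_\bv(W)^2\le b_{n,\mathrm E}\,\|W\|_1^4 .
\end{equation}
Consequently $B_{n,\mathrm E}(\rho,\sigma)\le b_{n,\mathrm E}$ for all states.
For the Clifford ensemble, $B_{n,\Cl}(\rho,\sigma)=(3/2)^n$ if and only if
$\rho=\sigma$ is a tensor product of single-qubit Pauli eigenstates.
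\end{theorem}

Identical pure product states have third moment $(3/2)^n$ as well. For this
moment, however, they are exponentially far from the worst case.

\begin{theorem}\label{thm:third}
For every matrix $W$ and every state $\sigma$,
\begin{equation}\label{eq:third}
T_n(W,\sigma)\le(13/8)^n\,\|W\|_1^2 .
\end{equation}
Equality holds for some rank-one $W$ and some $\sigma$. Moreover, there are pure
states $\rho,\sigma$ with $T_n(\rho,\sigma)\ge\frac14(13/8)^n$.
\end{theorem}

\subsection{DIPE with single-qubit Clifford ensemble}

The moment inequalities determine the worst-case variance up to an
exponentially small relative error, uniformly in the number of shots. The
proofs for this subsection and the next are in Appx.~\ref{app:variance}.

\begin{theorem}\label{thm:clifford}
For all $n,N_M\ge1$,
\begin{equation}
1-(2/3)^n\le\frac{V_\Cl(N_M)}{3^n/N_M^2+(3/2)^n}\le1+0.77^n .
\end{equation}
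Hence $N_{\star,\Cl}=(2+o(1))\sqrt{4.5^n}/\ve^2$. This cost is achieved with
$N_M=\lceil2^{n/2}\rceil$ and $N_U=(2+o(1))(3/2)^n/\ve^2$.
\end{theorem}

Ref.~\cite{HWX} shows that $f$ is minimax among unbiased kernels of two
outcomes. We prove that the rate $\sqrt{4.5^n}$ is optimal in a much larger
class. The statistic may depend on the setting, it may be any function of all
the shots taken in that setting, and the settings may follow any distribution.
Unbiasedness is a natural requirement here, since the average of a fixed
statistic converges to $\tr[\rho\sigma]$ as $N_U\to\infty$ only if that
statistic is unbiased.

\begin{theorem}\label{thm:unbiased}
Let $\bv$ have any distribution on the Pauli settings. Let $H$ be any real
function of $\bv$ and of the $N_M$ outcomes of each party, such that
$\bE[H]=\tr[\rho\sigma]$ for all states. Then, with $p=\frac12(2/3)^n$,
\begin{equation}
\max_{\rho,\sigma}\Var[H]\ge
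\max\left\{(1-2^{1-n})^2\,\frac{3^n}{N_M^2},\ \frac{(1-p)^2}{2}\Bigl(\frac32\Bigr)^n\right\}.
\end{equation}
In particular, averaging $H$ over independent settings needs at least
$(1/\sqrt2-o(1))\sqrt{4.5^n}/\ve^2$ copies per party to reach worst-case mean
squared error $\ve^2$.
\end{theorem}

\subsection{DIPE with single-qubit Haar ensemble}

Ref.~\cite[Appx.~D]{HWX} computes the Haar fourth moment of identical
Bell-dimer inputs, which are products of Bell pairs with one extra pure qubit
when $n$ is odd. It equals
\begin{equation}\label{eq:dimer}
B_n^{\rm dimer}=(29/20)^{\lfloor n/2\rfloor}(6/5)^{n\bmod2}.
\end{equation}
Our upper bound $b_{n,\Ha}$ exceeds this value by the factor
$(145/144)^{\lfloor(n-1)/2\rfloor}$. It is thus exact for $n\le2$ and within
$20\%$ of the maximum for $n\le50$.

\begin{corollary}\label{cor:haar}
The standard estimator with Haar sampling has worst-case cost
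\begin{equation}
\Omega\bigl(\sqrt{3.612^n}/\ve^2\bigr)\le N_{\star,\Ha}\le
\cO\bigl(\sqrt{3.625^n}/\ve^2\bigr).
\end{equation}
The upper bound is achieved with $N_M=\lceil(72/29)^{n/2}\rceil$.
\end{corollary}

By Thm.~\ref{thm:unbiased}, Haar sampling is therefore exponentially cheaper
than every unbiased per-setting use of Pauli measurements.

\subsection{Lower bounds for arbitrary post-processing}

We now drop all restrictions on the estimator. The following theorem is proved
in Appx.~\ref{app:any}.

\begin{theorem}\label{thm:any}
Consider a protocol that measures each copy in a Pauli setting, with all
settings chosen, possibly at random, before any outcome is seen. Suppose that
on every input pair its output is within $1/5$ of $\tr[\rho\sigma]$ with
probability at least $2/3$.
\begin{enumerate}
\item[(i)] If Bob uses at most $K$ distinct settings, then
$K\ge\frac23(3/2)^n$, however many copies are available.
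\item[(ii)] If the data are collected as in Sec.~\ref{sec:framework} with the
Clifford ensemble, then $N_UN_M\ge\sqrt{3^n}/32$.
\end{enumerate}
\end{theorem}

Part~(i) matches Thm.~\ref{thm:clifford}. At fixed accuracy, the number of
nonadaptive Pauli settings needed to compare two arbitrary mixed states is thus
$\Theta((3/2)^n)$, and uniformly random settings are optimal. The lower bound
is an elementary argument with GHZ states, and it is Thm.~\ref{thm:fourth} that
shows no input to be harder. Part~(ii) shows that no post-processing of the
Clifford data attains, in the worst case, either the global rate $\sqrt{2^n}$
or the average-case rate $\sqrt{2.5^n}$.

\section{Consequences for single-qubit classical shadows}\label{sec:shadow}

When one of the two operators is known, the same moments control shadow
estimation with repeated settings~\cite{HKP,ZhouLiu,Helsen}.

\begin{corollary}\label{cor:shadow}
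Let $O$ be Hermitian. The average of $\tr[O\hat\sigma]$ over $N_M$ shots in one
random setting has variance at most
\begin{equation}
\left[\frac{(13/8)^n}{N_M}+b_{n,\mathrm E}\right]\|O\|_1^2 .
\end{equation}
\end{corollary}

Indeed, given the setting, this average has mean $\mu_\bv(O,\sigma)$. Its second
moment is therefore at most $T_n(O,\sigma)/N_M+\bE\,\mu_\bv(O,\sigma)^2$, and
Thms.~\ref{thm:fourth} and~\ref{thm:third} apply after Cauchy--Schwarz.

Taking $N_M=1$, Pauli shadows estimate the fidelity with any pure state from
$\cO((13/8)^n/\ve^2)$ copies. For pure targets this improves
Refs.~\cite{Acharya,HWX}, and by Thm.~\ref{thm:third} the base $13/8$ in the
variance cannot be lowered. This sharpness concerns the usual snapshot. Other
reconstructions from the same data can have smaller
variance~\cite{Innocenti,Caprotti}.

\section{Conclusions}

We determined the worst case of DIPE with local Clifford measurements. Product
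stabilizer states are the only maximizers of the fourth moment, and they
maximize the variance to leading order for every number of shots. The resulting
cost of $\Theta(\sqrt{4.5^n})$ copies is optimal among unbiased per-setting
estimators. The accompanying $\Theta((3/2)^n)$ settings are optimal among all
nonadaptive Pauli protocols.

Two gaps remain. For estimators that are biased or that combine different
settings, we only locate the copy complexity of the Clifford protocol between
$\sqrt{3^n}$ and $\sqrt{4.5^n}$. Our copy lower bounds also do not cover
adaptive protocols or unequal numbers of shots. For the Haar ensemble, we do
not know whether Bell dimers maximize the fourth moment. If they do, the base
in Cor.~\ref{cor:haar} is exactly $3\sqrt{29/20}$.

\begin{thebibliography}{99}
\bibitem{ALL} A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner
product estimation, in \emph{Proc. 54th STOC} (2022), pp.~44--51.
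\bibitem{Elben} A. Elben \emph{et al.}, Cross-platform verification of
intermediate scale quantum devices, Phys. Rev. Lett. \textbf{124}, 010504 (2020).
\bibitem{Zhu} D. Zhu \emph{et al.}, Cross-platform comparison of arbitrary
quantum states, Nat. Commun. \textbf{13}, 6620 (2022).
\bibitem{Brydges} T. Brydges \emph{et al.}, Probing R\'enyi entanglement
entropy via randomized measurements, Science \textbf{364}, 260 (2019).
\bibitem{Wu} B. Wu \emph{et al.}, State similarity in modular superconducting
quantum processors with classical communications, arXiv:2506.01657.
\bibitem{Zheng} C. Zheng, K. Wang, X. Yu, P. Xu, and Z. Zhang, Distributed
quantum inner product estimation with structured random circuits, npj Quantum
Inf. \textbf{12}, 94 (2026).
\bibitem{HWX} Z. Huang, K. Wang, and P. Xu, Worst-case sample complexity bounds
for distributed inner product estimation with local randomized measurements,
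arXiv:2605.14256 (version of November 2026).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many
properties of a quantum system from very few measurements, Nat. Phys.
\textbf{16}, 1050 (2020).
\bibitem{Acharya} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Sublinear
copies suffice for fidelity estimation with Pauli measurements, arXiv:2609.35547.
\bibitem{ZhouLiu} Y. Zhou and Q. Liu, Performance analysis of multi-shot shadow
estimation, Quantum \textbf{7}, 1044 (2023).
\bibitem{Helsen} J. Helsen and M. Walter, Thrifty shadow estimation: reusing
quantum circuits and bounding tails, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
\bibitem{Innocenti} L. Innocenti \emph{et al.}, Shadow tomography on general
measurement frames, arXiv:2301.13229.
\bibitem{Caprotti} A. Caprotti, J. Morris, and B. Daki\'c, Post-processing
optimization and optimal bounds for non-adaptive shadow tomography,
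arXiv:2601.16266.
\bibitem{Bhatt} A. Bhattacharyya, On some analogues of the amount of
information and their use in statistical estimation, Sankhy\=a \textbf{8}, 1 (1946).
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements
suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential
separations between learning with and without quantum memory, in
\emph{Proc. 62nd FOCS} (2021).
\bibitem{Ingster} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric
Goodness-of-Fit Testing Under Gaussian Models} (Springer, 2003).
\end{thebibliography}

\appendix

\section{The fourth moment}\label{app:fourth}

\subsection{A one-qubit inequality}

In the next lemma, $\phi$ stands for the contribution of all qubits but one. We
write $\phi(Q)=\phi(Q,Q)$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product of random
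variables with respect to the randomness of $\phi$. The expectation $\bE_v$ is
over a single axis $v$ drawn from the ensemble.

\begin{lemma}\label{lem:one}
Let $\tau,\tau'$ be qubit states with Bloch vectors $a,b$. Let $\phi$ be a
random positive semidefinite sesquilinear form on $2\times2$ matrices such that
\begin{equation}\label{eq:hyp}
\bigl\|\phi(\ket u\bra w)\bigr\|\le\bra w\tau\ket w\,\bra u\tau'\ket u
\qquad\text{for all }u,w\in\mathbb C^2 .
\end{equation}
Put $\Lambda=\bE_v\bigl\|\frac12\phi(I)+\frac32\phi(P_v)\bigr\|^2$. For the
Clifford ensemble $\Lambda\le3/2$, and equality requires $a,b\in\{\pm e_j\}$ for
some $j$. For the Haar ensemble $\Lambda\le29/24$, and $\Lambda\le6/5$ if
$|a|=|b|=1$.
\end{lemma}

\begin{proof}
Define the random real symmetric $3\times3$ matrix
$S_{jk}=\operatorname{Re}\phi(P_j,P_k)$, so that $\phi(P_v)=v^TSv$. Let
$S_0=S-\frac13(\tr S)I$ be its traceless part, and set
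\[
r=\tfrac12\bigl(\phi(I)+\tr S\bigr),\qquad g_v=v^TS_0v,\qquad G=\bE_v\|g_v\|^2 .
\]
We have $\frac12\phi(I)+\frac32\phi(P_v)=r+\frac32g_v$ and $\bE_vg_v=0$.
Therefore
\begin{equation}\label{eq:split}
\Lambda=\|r\|^2+\tfrac94G .
\end{equation}
We bound $G$ in two ways. Given $v$, complete it to a right-handed orthonormal
frame $(v',v'',v)$. The four matrices
\[
E_{\pm\pm}=\tfrac12(I\pm P_v),\qquad E_{\pm\mp}=\tfrac12(P_{v'}\pm iP_{v''})
\]
are, up to phases, the matrix units in the eigenbasis of $P_v$. Thus
Eq.~\eqref{eq:hyp} gives
\begin{equation}\label{eq:units}
\|\phi(E_{xy})\|\le\tfrac14(1+y\,a\cdot v)(1+x\,b\cdot v),\qquad x,y\in\{+,-\}.
\end{equation}

\emph{Step 1: $G$ can be large only if $\|r\|$ is small.}
Put $c_v=(a\cdot v)(b\cdot v)$, $\bar d=\frac12\phi(I)-\frac16\tr S$, and
$d_v=\bar d+g_v$. The parallelogram law gives
\begin{align*}
r+d_v&=\phi(I)+\phi(P_v)=2\phi(E_{++})+2\phi(E_{--}),\\
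r-d_v&=\phi(P_{v'})+\phi(P_{v''})=2\phi(E_{+-})+2\phi(E_{-+}).
\end{align*}
By Eq.~\eqref{eq:units} and the triangle inequality, $\|r\pm d_v\|\le1\pm c_v$.
In particular $\|r\|\le1$. Squaring both inequalities and keeping the stronger
one, we obtain
\[
\|r\|^2+\|d_v\|^2\le1+c_v^2-2\,|\langle r,d_v\rangle-c_v| .
\]
Average over $v$, using $\bE_v\|d_v\|^2=\|\bar d\|^2+G$. With $\bar c=\bE_vc_v$
and $h=\langle r,\bar d\rangle$, the result is
\[
\|r\|^2+G\le1+\bE_vc_v^2-2|h-\bar c|-\|\bar d\|^2 .
\]
Since $\|r\|\le1$ and $|\bar c|\le1$, we have
$\|\bar d\|^2\ge h^2\ge\bar c^2+2\bar c(h-\bar c)\ge\bar c^2-2|h-\bar c|$. Hence
\begin{equation}\label{eq:step1}
\|r\|^2+G\le1+\Var_v[c_v].
\end{equation}

\emph{Step 2: a direct bound on $G$.} Let
\[
z_v=4\phi(E_{+-},E_{-+})=v'^TSv'-v''^TSv''+2i\,v'^TSv'' .
\]
Positivity of $\phi$ gives $|z_v|^2\le16\,\phi(E_{+-})\phi(E_{-+})$ pointwise.
By Cauchy--Schwarz in $L^2$ and Eq.~\eqref{eq:units},
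\begin{equation}\label{eq:z}
\|z_v\|^2\le w_v:=\bigl(1-(a\cdot v)^2\bigr)\bigl(1-(b\cdot v)^2\bigr).
\end{equation}

For the Clifford ensemble, use the coordinate frames. If $(k,l,j)$ is a cyclic
permutation of $(1,2,3)$, then $\operatorname{Re}z_{e_j}=g_{e_k}-g_{e_l}$. Since
$\sum_jg_{e_j}=0$,
\[
\bE_vg_v^2=\frac19\sum_{k<l}(g_{e_k}-g_{e_l})^2\le\frac13\bE_v|z_v|^2 .
\]

For the Haar ensemble, writing $S_0$ in the frame $(v',v'',v)$ shows that
$|z_v|^2=2\tr S_0^2-4|S_0v|^2+g_v^2$. The moments of the sphere give
$\bE_v|S_0v|^2=\frac13\tr S_0^2$ and $\bE_vg_v^2=\frac2{15}\tr S_0^2$. Thus
$\bE_v|z_v|^2=\frac45\tr S_0^2=6\,\bE_vg_v^2$.

With Eq.~\eqref{eq:z} we conclude that $G\le\kappa\,\bE_vw_v$, where
$\kappa=1/3$ for the Clifford ensemble and $\kappa=1/6$ for the Haar ensemble.
Combining this with Eqs.~\eqref{eq:split} and \eqref{eq:step1} gives
\begin{equation}\label{eq:master}
\Lambda\le1+\Var_v[c_v]+\tfrac54\,\kappa\,\bE_vw_v .
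\end{equation}

\emph{Step 3: the Clifford ensemble.} Write $c_j=c_{e_j}=a_jb_j$ and
$m=\sum_j|c_j|\le|a||b|\le1$. The standard deviation is a seminorm, and the
indicator of one axis has variance $2/9$. Hence $\Var_v[c_v]\le\frac29m^2$. Also
$w_{e_j}\le(1-|c_j|)^2$, so
\[
\sum_jw_{e_j}\le3-2m+\sum_jc_j^2\le3-2m+m^2 .
\]
Eq.~\eqref{eq:master} becomes
\[
\Lambda\le1+\tfrac29m^2+\tfrac5{36}(3-2m+m^2).
\]
The right side is convex in $m$. It equals $17/12$ at $m=0$ and $3/2$ at $m=1$,
so $\Lambda\le3/2$. Equality requires $\sum_j|c_j|=\sum_jc_j^2=1$, which means
that $|a_jb_j|=1$ for some $j$.

\emph{Step 4: the Haar ensemble.} Now write $m=|a||b|$. We have
$\bar c=a\cdot b/3$ and $\bE_vc_v^2=(m^2+2(a\cdot b)^2)/15\le m^2/5$. It follows
that
\[
\Var_v[c_v]=\frac{m^2}{15}+\frac{(a\cdot b)^2}{45}\le\frac{4m^2}{45},\qquad
\bE_vw_v=1-\frac{|a|^2+|b|^2}{3}+\bE_vc_v^2\le1-\frac{2m}3+\frac{m^2}5 .
\]
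Eq.~\eqref{eq:master} becomes
\[
\Lambda\le1+\tfrac4{45}m^2+\tfrac5{24}\bigl(1-\tfrac23m+\tfrac15m^2\bigr).
\]
This is again convex in $m$, with values $29/24$ at $m=0$ and $6/5$ at $m=1$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:fourth}}

For each $\bv$ the map $W\mapsto\mu_\bv(W)^{1/2}$ is a seminorm. Hence so is its
$L^4$ average $W\mapsto(\bE\,\mu_\bv(W)^2)^{1/4}$. By the singular value
decomposition, it suffices to prove Eq.~\eqref{eq:fourth} for
$W=\ket\psi\bra\chi$ with unit vectors $\psi,\chi$. We argue by induction on
$n$. For $n=0$ the claim holds with $b_{0,\mathrm E}=1$.

Let $\tau$ and $\tau'$ be the marginals of $\psi$ and $\chi$ on the first qubit.
For a $2\times2$ matrix $Q$ put $W_Q=\tr_1[(Q\ox I)W]$, and split the setting as
$\bv=(v,\bv')$. Eq.~\eqref{eq:mu} gives
\[
\mu_\bv(W)=\tfrac12\mu_{\bv'}(W_I)+\tfrac32\mu_{\bv'}(W_{P_v}).
\]
Define $\phi(Q,Q')=b_{n-1,\mathrm E}^{-1/2}\,\mu_{\bv'}(W_Q,W_{Q'})$, which is
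random through $\bv'$. For $Q=\ket u\bra w$, the matrix
\[
W_Q=(\bra w\ox I)\ket\psi\bra\chi(\ket u\ox I)
\]
has rank at most one and satisfies
$\|W_Q\|_1^2=\bra w\tau\ket w\bra u\tau'\ket u$. The induction hypothesis is
therefore exactly Eq.~\eqref{eq:hyp}, and
$\bE\,\mu_\bv(W)^2=b_{n-1,\mathrm E}\,\Lambda$. Lem.~\ref{lem:one} now gives
Eq.~\eqref{eq:fourth}. In the Haar case the first factor is $6/5$, because
$\tau$ and $\tau'$ are pure when $n=1$.

For states, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
B_{n,\mathrm E}(\rho,\sigma)\le\bE[\mu_\bv(\rho)\mu_\bv(\sigma)]
\le\sqrt{\bE\,\mu_\bv(\rho)^2\;\bE\,\mu_\bv(\sigma)^2}\le b_{n,\mathrm E}.
\end{equation}

It remains to treat equality for the Clifford ensemble. A one-qubit Pauli
eigenstate has $\mu_v=2$ on its own axis and $\mu_v=1/2$ on the other two, so
its fourth moment is $3/2$. Products of such states attain $(3/2)^n$.

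Conversely, suppose that Eq.~\eqref{eq:cs} holds with equality throughout.
Every unit vector $\psi$ in the support of $\rho$ has positive weight in some
decomposition of $\rho$ into pure states. By the triangle inequality,
$\ket\psi\bra\psi$ then saturates Eq.~\eqref{eq:fourth}. The induction may remove
any qubit first, so the equality condition of Lem.~\ref{lem:one} shows that
every qubit of $\psi$ is in a Pauli eigenstate. There are only finitely many
such states, so $\rho$ is one of them. Finally, equality in the first step of
Eq.~\eqref{eq:cs} makes the vectors $(\tr[\rho P_{\bv,J}])_J$ and
$(\tr[\sigma P_{\bv,J}])_J$ proportional for every Pauli setting $\bv$. Both
have the entry $1$ at $J=\emptyset$, so they are equal and $\rho=\sigma$. \qed

\section{The third moment}\label{app:third}

\subsection{A symmetric three-replica operator}

The expression $\bE\tr[\hat\sigma\rho\hat\sigma\rho']$ is linear in each of
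$\rho$, $\rho'$, and $\sigma$, where $\sigma$ enters through the outcome
probabilities. For one qubit, let these states have Bloch vectors $a,b,c$. Then
$\hat\sigma=(I+3tP_v)/2$ and $\bE[t\mid v]=c\cdot v$. Expanding and using
$\bE[vv^T]=I/3$ gives
\begin{equation}\label{eq:onequbit}
\bE\tr[\hat\sigma\rho\hat\sigma\rho']
=\frac14\left[\frac{1+a\cdot b}{2}+(a+b)\cdot c+\frac92\Bigl(1-\frac{a\cdot b}{3}\Bigr)\right]
=\frac{5-a\cdot b+a\cdot c+b\cdot c}{4}.
\end{equation}
As in Ref.~\cite{HWX}, we may flip the spins of a whole replica. The operator
$\tilde\sigma=Y^{\ox n}\sigma^TY^{\ox n}$ is again a state, and for one qubit it
has Bloch vector $-c$. Define on three qubits
\[
M=\tfrac14\bigl(5I-D_{12}-D_{13}-D_{23}\bigr).
\]
For $n$ qubits we then have
\begin{equation}\label{eq:replica}
\bE\tr[\hat\sigma\rho\hat\sigma\rho']=\tr\bigl[M^{\ox n}(\rho\ox\rho'\ox\tilde\sigma)\bigr].
\end{equation}
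Indeed, both sides are trilinear, and by Eq.~\eqref{eq:onequbit} they agree on
product states, which span all operators. For $\rho=\ket\psi\bra\psi$ and
$\rho'=\ket\chi\bra\chi$, the left side equals $T_n(\ket\psi\bra\chi,\sigma)$.

Let $\Pi_{ij}=(I-D_{ij})/4$ be the singlet projector on qubits $i,j$. We use
the decomposition
\begin{equation}\label{eq:decomp}
M=M_0+\frac13\sum_{i<j}\Pi_{ij},\qquad M_0=I-\frac16\sum_{i<j}D_{ij}.
\end{equation}
The operator $M_0$ is a positive combination of product projectors. To see
this, take three coplanar unit vectors $v_1,v_2,v_3$ at mutual angles of
$120^\circ$, and apply a common uniformly random rotation. Then
\[
\bE\bigl[(I+P_{v_1})\ox(I+P_{v_2})\ox(I+P_{v_3})\bigr]=M_0 .
\]
The one-body terms average to zero, the two-body terms average to
$(v_i\cdot v_j)D_{ij}/3=-D_{ij}/6$, and the three-body term is proportional to
$\det(v_1,v_2,v_3)=0$. In particular $M\succeq0$.

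\begin{lemma}\label{lem:three}
Let $\tau_1,\tau_2,\tau_3$ be qubit states. Let $S\succeq0$ be a three-qubit
operator with $\bra uS\ket u\le\bra u\tau_1\ox\tau_2\ox\tau_3\ket u$ for every
product vector $u$. Then $\tr[MS]\le13/8$.
\end{lemma}

\begin{proof}
Let $a_i$ be the Bloch vector of $\tau_i$, and put $z_i=\sqrt{1-|a_i|^2}$. Since
$M_0$ is a positive combination of product projectors,
\begin{equation}\label{eq:M0}
\tr[M_0S]\le\tr[M_0(\tau_1\ox\tau_2\ox\tau_3)]=1-\frac16\sum_{i<j}a_i\cdot a_j .
\end{equation}

Next we bound the singlet terms. We may assume that the $\tau_i$ are
invertible. Otherwise replace $\tau_i$ by $(\tau_i+\eta I)/(1+2\eta)$ and $S$ by
$S/(1+2\eta)^3$, which preserves the hypothesis, and let $\eta\to0$. Let $\xi$
be the singlet vector, and take a Schmidt decomposition
\[
(\sqrt{\tau_1}\ox\sqrt{\tau_2})\,\xi=\lambda_1\,x_1\ox y_1+\lambda_2\,x_2\ox y_2 .
\]
Its norm and its determinant give
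\[
\lambda_1^2+\lambda_2^2=\frac{1-a_1\cdot a_2}{4},\qquad
2\lambda_1\lambda_2=\sqrt{\det\tau_1\det\tau_2}=\frac{z_1z_2}{4}.
\]
For any $w\in\mathbb C^2$, write
$\xi\ox w=\sum_k\lambda_k\,\tau_1^{-1/2}x_k\ox\tau_2^{-1/2}y_k\ox w$. The
hypothesis and the triangle inequality for the seminorm
$u\mapsto\bra uS\ket u^{1/2}$ yield
\[
\bra{\xi\ox w}S\ket{\xi\ox w}\le(\lambda_1+\lambda_2)^2\bra w\tau_3\ket w .
\]
Summing over an orthonormal basis of vectors $w$, and treating the other two
pairs in the same way, we get
\begin{equation}\label{eq:singlet}
\tr[\Pi_{ij}S]\le\tfrac14(1-a_i\cdot a_j+z_iz_j).
\end{equation}

Put $\alpha=\sum_i|a_i|^2\le3$. Then $-\sum_{i<j}a_i\cdot a_j\le\alpha/2$,
because $|a_1+a_2+a_3|^2\ge0$. Also
$\sum_{i<j}z_iz_j\le\sum_iz_i^2=3-\alpha$.
Eqs.~\eqref{eq:decomp}--\eqref{eq:singlet} now give
\[
\tr[MS]\le\frac54-\frac14\sum_{i<j}a_i\cdot a_j+\frac1{12}\sum_{i<j}z_iz_j
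\le\frac32+\frac{\alpha}{24}\le\frac{13}8 .\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:third}}

We show by induction that
$\tr[M^{\ox n}(\rho_1\ox\rho_2\ox\rho_3)]\le(13/8)^n$ for all $n$-qubit states
$\rho_i$. The case $n=0$ is trivial. Let $\tau_i$ be the marginal of $\rho_i$ on
its first qubit, and set
\[
S=(8/13)^{n-1}\tr_{2,\dots,n}\bigl[(I\ox M^{\ox(n-1)})(\rho_1\ox\rho_2\ox\rho_3)\bigr].
\]
This operator acts on the first qubits of the three replicas, and $S\succeq0$
because $M\succeq0$. For $u=u_1\ox u_2\ox u_3$, the operators
$(\bra{u_i}\ox I)\rho_i(\ket{u_i}\ox I)$ are positive with traces
$\bra{u_i}\tau_i\ket{u_i}$. Applying the induction hypothesis to them gives the
hypothesis of Lem.~\ref{lem:three}, and that lemma completes the induction.

By Eq.~\eqref{eq:replica}, this proves Eq.~\eqref{eq:third} for rank-one $W$.
The general case follows because $W\mapsto T_n(W,\sigma)^{1/2}$ is a seminorm.

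For sharpness, let $u,w$ be qubit vectors with Bloch vectors
$(\pm\sqrt3/2,0,1/2)$, and let $\sigma=\ket0\bra0^{\ox n}$. Put $\psi=u^{\ox n}$
and $\chi=w^{\ox n}$. Eq.~\eqref{eq:onequbit} gives
$T_n(\ket\psi\bra\chi,\sigma)=(13/8)^n$. By polarization,
\[
\ket\psi\bra\chi=\frac14\sum_{k=0}^3i^k\ket{\zeta_k}\bra{\zeta_k},\qquad
\zeta_k=\psi+i^k\chi,\qquad\sum_{k=0}^3\|\zeta_k\|^2=8 .
\]
The triangle inequality shows that one of the four pure states
$\rho\propto\ket{\zeta_k}\bra{\zeta_k}$ satisfies
$2\,T_n(\rho,\sigma)^{1/2}\ge(13/8)^{n/2}$. \qed

\section{Worst-case variance and its optimality}\label{app:variance}

\subsection{Proofs of Thm.~\ref{thm:clifford} and Cor.~\ref{cor:haar}}

Let $\beta=3/2$ for the Clifford ensemble and $\beta=29/24$ for the Haar
ensemble. Inserting Thms.~\ref{thm:fourth} and~\ref{thm:third} into
Eq.~\eqref{eq:variance}, and then using the inequality of arithmetic and
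geometric means, gives
\begin{equation}\label{eq:upper}
V_{\mathrm E}(N_M)\le\frac{3^n}{N_M^2}+\frac{2(13/8)^n}{N_M}+\beta^n
\le\left[1+\Bigl(\frac{13/8}{\sqrt{3\beta}}\Bigr)^n\right]
\left(\frac{3^n}{N_M^2}+\beta^n\right).
\end{equation}
The ratio $(13/8)/\sqrt{3\beta}$ is below $0.77$ for the Clifford ensemble and
below $0.86$ for the Haar ensemble.

Under Clifford sampling, $\rho=\sigma=\ket0\bra0^{\ox n}$ has $A_n=3^n$ and
$T_n=B_{n,\Cl}=(3/2)^n$. For this input,
\[
\Var[X_M]=\frac{3^n-(3/2)^n}{N_M^2}+\Bigl(\frac32\Bigr)^n-1
\ge\bigl[1-(2/3)^n\bigr]\left(\frac{3^n}{N_M^2}+\Bigl(\frac32\Bigr)^n\right).
\]
Finally $3^n/N_M+N_M(3/2)^n\ge2\sqrt{4.5^n}$, with asymptotic equality at
$N_M=\lceil2^{n/2}\rceil$. This proves Thm.~\ref{thm:clifford}.

Under Haar sampling, Eq.~\eqref{eq:upper} with
$N_M=\lceil(72/29)^{n/2}\rceil$ gives
$N_{\star,\Ha}=\cO((29/8)^{n/2}/\ve^2)$. For the lower bound, write
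$V=V_\Ha(N_M)$. Pure product inputs give $V+1\ge3^n/N_M^2$, by
Eq.~\eqref{eq:variance}. Bell dimers give $V+1\ge B_n^{\rm dimer}\ge6/5$, because
$\Var[X_M]\ge\Var[\mu_\bv(\rho,\sigma)]$. Hence $V\ge(V+1)/6$, and
\[
N_MV\ge\tfrac16\sqrt{3^nB_n^{\rm dimer}} .
\]
Cor.~\ref{cor:haar} follows from Eq.~\eqref{eq:dimer} and
$3\sqrt{29/20}>3.612$. \qed

\subsection{Proof of Thm.~\ref{thm:unbiased}}\label{app:unbiased}

\textbf{The term $3^n/N_M^2$.} We use a second-order Cram\'er--Rao argument, in
the manner of Bhattacharyya~\cite{Bhatt}. Let $R=(X+Y+Z)/\sqrt3$ and
$\omega=((I+R)/2)^{\ox n}$. In every Pauli setting, $\omega$ has the same
strictly positive outcome distribution
$q(\bs)=\prod_\ell(1+s_\ell/\sqrt3)/2$. Let $\Pi_{\bv,\bs}$ denote the outcome
projectors. For a Hermitian operator $\Gamma$ on both registers, define
\[
u^\Gamma_\bv(\bs,\bt)=\frac{\tr[\Gamma(\Pi_{\bv,\bs}\ox\Pi_{\bv,\bt})]}{q(\bs)q(\bt)},
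\qquad Z^\Gamma=\sum_{i,j=1}^{N_M}u^\Gamma_\bv(\bs_i,\bt_j).
\]
All expectations in this part refer to the input $\rho=\sigma=\omega$.

The mean of $H$ is a polynomial in the entries of $\rho$ and $\sigma$. It agrees
with $\tr[\rho\sigma]$ on all states, and hence on all Hermitian matrices of
trace one. Substitute $\rho=\omega+x\Delta$ and $\sigma=\omega+y\Delta'$ with
$\Delta,\Delta'$ traceless and Hermitian. Comparing the coefficients of $xy$
gives $\bE[HZ^{\Delta\ox\Delta'}]=\tr[\Delta\Delta']$. By linearity,
\[
\bE[HZ^\Gamma]=\tr[\bF\Gamma]
\]
whenever both partial traces of $\Gamma$ vanish. For such $\Gamma$, the function
$u^\Gamma_\bv$ has mean zero in each argument separately. The $N_M^2$ terms of
$Z^\Gamma$ are then centered and mutually orthogonal, so Cauchy--Schwarz yields
\begin{equation}\label{eq:bhatt}
\Var[H]\ge\frac{\tr[\bF\Gamma]^2}{N_M^2\,\bE[(u^\Gamma_\bv)^2]} .
\end{equation}

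To choose $\Gamma$, consider the two-qubit operator
\[
\gamma=\frac14\left[\frac13I\ox I+\frac23(R\ox I+I\ox R)+\frac59D\right].
\]
For $s,t=\pm1$ one has
\[
\frac14\left[\frac13+\frac{2(s+t)}{3\sqrt3}+\frac59st\right]
=\frac13\cdot\frac{1+s/\sqrt3}{2}\cdot\frac{1+t/\sqrt3}{2}\cdot\frac{1+3st}{2}.
\]
Therefore $u_\bv^{\gamma^{\ox n}}=3^{-n}f$ in every Pauli setting. Moreover
$\bE[f^2]=(5/2+1/2)^n=3^n$. We also have $\tr[\bF\gamma]=1$ and $\tr\gamma=1/3$.
Both partial traces of $\gamma$ equal $\gamma_1=I/6+R/3$, and
$\tr[\gamma_1(I+R)/2]=1/2$. Now put
\[
\Gamma=\gamma^{\ox n}-\gamma_1^{\ox n}\ox\omega-\omega\ox\gamma_1^{\ox n}+3^{-n}\omega\ox\omega .
\]
Its partial traces vanish, and $\tr[\bF\Gamma]=1-2^{1-n}+3^{-n}$. The function
$u_\bv^\Gamma$ is obtained from $3^{-n}f$ by centering in each argument, which
is an orthogonal projection in $L^2(q\ox q)$. Hence
$\bE[(u_\bv^\Gamma)^2]\le3^{-n}$, and Eq.~\eqref{eq:bhatt} gives the first bound.

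\medskip
\textbf{The term $(3/2)^n$.} For a product $C$ of single-qubit Clifford gates,
let $\sigma_\pm^C$ be the orthogonal pure states
$C(\ket{0}^{\ox n}\pm\ket{1}^{\ox n})/\sqrt2$. Fix $\rho=\sigma_+^C$, so that the
overlap is $1$ or $0$ according to the sign in Bob's state. When $C=I$, the Pauli
expansion of $\sigma_+^C-\sigma_-^C$ consists of the $2^{n-1}$ strings in
$\{X,Y\}^n$ that have an even number of $Y$'s. So for each $C$ there is a set
$\mathcal I_C$ of $2^{n-1}$ Pauli settings outside which $\sigma_+^C$ and
$\sigma_-^C$ have the same outcome distribution. For uniformly random $C$ and
any fixed setting $\bv$,
\begin{equation}\label{eq:cover}
\Pr_C[\bv\in\mathcal I_C]=2^{n-1}/3^n=p .
\end{equation}
Choose $C$ so that the event $\mathcal E=\{\bv\in\mathcal I_C\}$ has probability
at most $p$ under the given distribution of settings. Write $\bE_\pm$ for
expectation under the two inputs, and put $V=\max_{\rho,\sigma}\Var[H]$. The
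contributions from outside $\mathcal E$ cancel, so
\[
1=\bE_+H-\bE_-H
=\bE_+[(H-1)\mathbf 1_{\mathcal E}]-\bE_-[H\mathbf 1_{\mathcal E}]+\Pr[\mathcal E]
\le2\sqrt{pV}+p .
\]
This gives $V\ge(1-p)^2/(4p)$, which is the second bound.

The geometric mean of the two bounds is $(1/\sqrt2-o(1))\sqrt{4.5^n}/N_M$. This
proves the statement about copies. \qed

\section{Proof of Thm.~\ref{thm:any}}\label{app:any}

Suppose that the overlaps of two inputs differ by at least $1/2$. A protocol as
in the theorem tells them apart with probability at least $2/3$. The
distributions of the data, including the settings, must then be at total
variation distance at least $1/3$. The same holds for mixtures of such inputs.

\textbf{Part (i).} Take the inputs $(\sigma_+^C,\sigma_\pm^C)$ of
Appx.~\ref{app:unbiased}. Their data distributions agree unless one of Bob's
settings lies in $\mathcal I_C$. This event must therefore have probability at
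least $1/3$ for every $C$. By Eq.~\eqref{eq:cover} and a union bound, its
probability averaged over $C$ is at most $Kp$. Hence
$K\ge1/(3p)=\frac23(3/2)^n$. (An exponential obstruction to nonadaptive
single-qubit measurements, for the different task of certification, appears in
Ref.~\cite{GHO}.)

\medskip
\textbf{Part (ii).} Let $d=2^n$ and $N=N_UN_M$. We compare the input
$\rho=\sigma=I/d$ with the input $\rho=\sigma=\ket\psi\bra\psi$ for Haar-random
$\psi$, as in Ref.~\cite{CCHL}. The tool is the truncated second moment
method~\cite{Ingster}. Suppose for contradiction that $N<\sqrt{3^n}/32$.

Under the first input all outcomes are uniform. Let $\bE_0$ denote expectation
in this case, and let $L_\psi$ be the likelihood ratio of the data for a fixed
$\psi$. Say that a setting \emph{covers} a Pauli string $P$ if it agrees with $P$
on the support of $P$. A uniform setting does so with probability $3^{-|P|}$,
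where $|P|$ is the weight of $P$. Let $k_P$ be the number of sampled settings
that cover $P$, and write $\langle P\rangle_\psi=\bra\psi P\ket\psi$.

Each setting supplies $2N_M$ independent outcomes. By Parseval's identity and
$1+x\le e^x$,
\[
\bE_0[L_\psi L_{\psi'}\mid\text{settings}]
=\prod_{l=1}^{N_U}\Biggl(1+\sum_{\substack{P\ne I\\ \bv^{(l)}\text{ covers }P}}
\langle P\rangle_\psi\langle P\rangle_{\psi'}\Biggr)^{2N_M}
\le\exp\bra{\psi'}G_\psi\ket{\psi'},
\]
where each factor in parentheses is nonnegative and
\[
G_\psi=2N_M\sum_{P\ne I}k_P\langle P\rangle_\psi P .
\]

Put $x_\psi=\|G_\psi\|_2^2/d^2$. For $P\ne I$ we have
$\bE\langle P\rangle_\psi^2=1/(d+1)$ and
$\bE k_P^2\le N_U3^{-|P|}+N_U^29^{-|P|}$. Also $\sum_P3^{-|P|}=2^n$ and
$\sum_P9^{-|P|}=(4/3)^n$. Averaging over $\psi$ and the settings, and using
$N_U\ge\frac23(3/2)^n$ from part~(i), we find
\[
\bE x_\psi\le4N^2\left(\frac1{N_U2^n}+\frac1{3^n}\right)\le\frac{10N^2}{3^n}<\frac1{100}.
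\]
Call $\psi$ \emph{good} for the given settings if $x_\psi\le1/10$. By Markov's
inequality, $\psi$ is good with probability at least $9/10$.

For good $\psi$, the eigenvalues $\lambda_i$ of $G_\psi/d$ satisfy
$\sum_i\lambda_i=0$, $\sum_i\lambda_i^2\le1/10$, and hence $|\lambda_i|<1/2$. Let
$g$ be a complex Gaussian vector with covariance $I/d$. Its direction is
Haar-random and independent of its norm, and $\bE\|g\|^2=1$. Jensen's
inequality and the bound $-\ln(1-\lambda)\le\lambda+\lambda^2$ for
$|\lambda|\le1/2$ give
\[
\bE_{\psi'}\exp\bra{\psi'}G_\psi\ket{\psi'}\le\bE\exp\bra gG_\psi\ket g
=\prod_i\frac1{1-\lambda_i}\le e^{1/10}.
\]

Let $L=\bE_\psi L_\psi$ and $L'=\bE_\psi[L_\psi\mathbf 1_{\psi\text{ good}}]$.
Then $0\le L'\le L$, $\bE_0L'\ge9/10$, and $\bE_0[L'^2]\le e^{1/10}$.
Consequently,
\[
\bE_0|L-1|\le\bE_0[L-L']+\sqrt{\bE_0[(L'-1)^2]}
\le\frac1{10}+\sqrt{e^{1/10}-\frac45}<\frac23 .
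\]
The total variation distance $\frac12\bE_0|L-1|$ is thus below $1/3$, although
the two overlaps are $1/d\le1/2$ and $1$. This contradiction proves
part~(ii). \qed

\end{document}
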